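# Existence of ε-Optimal Stationary Policies in Finite-Dimensional Deterministic Control with Nonpositive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted infinite-horizon deterministic control on $\mathbb R^n$ with a nonpositive cost per stage. Suppose the controls range over a fixed separable metric space, the system function is continuous and is analytic in the state, and the cost is upper semicontinuous. Then for every $\varepsilon>0$ some stationary policy is $\varepsilon$-optimal from all initial states. A Denjoy–Carleman class can replace the analytic functions in this statement if and only if it is quasianalytic. Every other such class contains a scalar two-control problem, with optimal cost in $[-1,0]$, in which each stationary policy has worst-case loss $1$. This answers a question of Bertsekas and Shreve. The existence theorem covers piecewise o-minimal systems and constraints. With finite optimal cost and a relative error, it extends to discounting and to countably valued disturbances. The policies are obtained with the axiom of choice and are not claimed to be Borel.

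## 1. PROBLEM FORMULATION AND MAIN RESULTS

In a deterministic control problem one can plan separately from each initial state. A stationary policy must serve all initial states at once, so two plans that meet must agree from then on. Bertsekas and Shreve [1] showed that this requirement costs arbitrarily little when the costs are nonpositive and undiscounted and the state space is countable. They left open whether countability is needed, and with it the case of systems on $\mathbb R^n$. We show that on $\mathbb R^n$ the answer depends on the regularity of the system. Analyticity can take the place of countability, and infinite differentiability cannot. On the Denjoy–Carleman scale between the two we locate the exact boundary.

The system is
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\dots, \tag{1}$$
with state space $S$, control space $C$, and nonempty constraint sets $U(x)\subset C$. Sequences satisfying (1) are called *admissible*. The cost per stage is a function $g:S\times C\to[-\infty,0]$, and the optimal cost is
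$$J^*(x_0)=\inf\sum_{k=0}^\infty g(x_k,u_k),$$
the infimum being over the admissible sequences that start at $x_0$.

A *stationary policy* is any function $\mu:S\to C$ with $\mu(x)\in U(x)$ for all $x$. Its cost $J_\mu(x_0)$ is the above sum with $u_k=\mu(x_k)$. As in [1], we call $\mu$ *$\varepsilon$-optimal* if for every $x\in S$
$$J_\mu(x)\le\begin{cases}J^*(x)+\varepsilon&\text{if }J^*(x)>-\infty,\\ -1/\varepsilon&\text{if }J^*(x)=-\infty.\end{cases} \tag{2}$$

We use two notions of regularity. For the first, a *weight sequence* is a sequence $1=M_0\le M_1\le\cdots$ with $M_k^2\le M_{k-1}M_{k+1}$. The *Denjoy–Carleman class* $\mathcal C^M$ consists of the $C^\infty$ maps $h$ on Euclidean spaces for which each compact set admits a constant $R$ such that, on that set,
$$|\partial^\beta h|\le R^{|\beta|+1}\,|\beta|!\,M_{|\beta|}\qquad\text{for all multi-indices }\beta .$$
The class is *quasianalytic* if
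$$\sum_{k=1}^\infty \frac{M_{k-1}}{kM_k}=\infty. \tag{3}$$
The choice $M_k=1$ gives the analytic maps. The Gevrey classes, $M_k=(k!)^s$ with $s>0$, are not quasianalytic. For $M_k=(\log(k+e))^{sk}$ with $s>0$, condition (3) holds exactly when $s\le1$.

For the second notion, recall that an expansion of the ordered field of reals is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals [4]. Real parameters are allowed in definitions. The semialgebraic sets are the basic example. Rolin, Speissegger and Wilkie [13] proved that, under (3), the real field expanded by the restrictions of all $\mathcal C^M$ functions to compact cubes is o-minimal.

Fix an o-minimal structure. Call a set *tame* if it is a countable union of definable sets, and call a map tame if its graph is tame. Compositions of tame maps are tame, as are sets described by finitely many equations and inequalities between tame functions. In the structure just mentioned all $\mathcal C^M$ maps are tame, and so are $\max$, $\log$ and the integer part.

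For $S\subset\mathbb R^n$ we consider two assumptions.

**(A)** The set $C$ is countable. For each $u\in C$, the graph of $f(\cdot,u)$ is covered by the graphs of countably many definable maps. Nothing else is required of $S$, $U$ or $g$.

**(B)** We have $C\subset\mathbb R^m$. The set $\{(x,u,f(x,u)) \mid x\in S,\ u\in U(x)\}$ is a union of countably many definable sets, on each of which $(x,u,y)\mapsto g(x,u)$ is upper semicontinuous.

In particular, (B) holds if $f$ and the graph of $U$ are tame and $g$ is upper semicontinuous. Neither assumption involves compactness, or boundedness or continuity of $J^*$.

The following four propositions are proved in Section 2.

**PROPOSITION 1.** *Let $S\subset\mathbb R^n$, and let* (A) *or* (B) *hold in some o-minimal structure.*

(a) *For every $\varepsilon>0$ there is an $\varepsilon$-optimal stationary policy.*

(b) *Suppose in addition that $S$, $C$, $f$ and $g$ are Borel, that $U(x)=C$ for all $x$, and that $J^*$ is bounded. Given a Borel probability measure $p$ on $S$, the policy in* (a) *can be chosen to agree with a Borel function outside a $p$-null set.*

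**PROPOSITION 2.** *Suppose $\mathcal C^M$ is not quasianalytic. There are problems with $U(x)=C=\{0,1\}$, with $f(\cdot,u)$ and $g(\cdot,u)$ of class $\mathcal C^M$, and with $-1\le J^*\le0$, such that*
$$\sup_{x\in S}\,[J_\mu(x)-J^*(x)]=1\qquad\text{for every stationary policy }\mu. \tag{4}$$
*Such a problem can be chosen in either of the following forms.*

(a) *$S=\mathbb R$, $f(x,0)=x+1$ and $g(x,0)=0$.*

(b) *$S$ is a compact convex polytope in $\mathbb R^4$.*

**PROPOSITION 3.** *For a weight sequence $M$ the following are equivalent.*

(i) *$\mathcal C^M$ is quasianalytic.*

(ii) *An $\varepsilon$-optimal stationary policy exists for every $\varepsilon>0$ whenever $S=\mathbb R^n$, $U(x)=C$ is a separable metric space, $f$ is continuous, each $f(\cdot,u)$ is of class $\mathcal C^M$, and $g$ is upper semicontinuous.*

The last proposition concerns the system $x_{k+1}=f(x_k,u_k,w_k)$, where the $w_k$ are independent and identically distributed on a countable set $D$. The cost is now $E\sum_k\alpha^kg(x_k,u_k)$, with $0<\alpha\le1$ and $g\le 0$. Here $J^*$ is the infimum over all rules that choose $u_k\in U(x_k)$ as a function of $x_0,w_0,\dots,w_{k-1}$.

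**PROPOSITION 4.** *Let $S\subset\mathbb R^n$. Suppose that, in one o-minimal structure, the maps $f(\cdot,\cdot,w)$, $w\in D$, all satisfy* (A) *or all satisfy* (B). *If $J^*$ is finite everywhere, then for every $\varepsilon\in(0,1)$ there is a stationary policy $\mu$ with $J_\mu(x)\le(1-\varepsilon)J^*(x)$ for all $x\in S$.*

The relative error in Proposition 4 cannot be replaced by an additive one, because the discounted Counterexample 2 of [1] satisfies (A).

The next example shows that Proposition 1 needs finite dimension. It is also the model that we embed in smooth systems to prove Proposition 2.

*Counterexample 1.* Let $Q=\{r_0,r_1,\dots\}$ be the rationals in $(0,1)$, listed without repetition. Let $\Sigma$ be the set of binary sequences $s=(s_1,s_2,\dots)$. For $k\ge0$ put
$$T_ks=(s_{2^k(2i+1)})_{i\ge1}.$$
The digits $s_{2^k}$ and the sequences $T_ks$, $k\ge0$, can be prescribed arbitrarily, and together they determine $s$. Let $S=Q\times\Sigma$ and $U(q,s)=\{k\mid r_k<q\}$, and let
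$$f((q,s),k)=(r_k,T_ks),\qquad g((q,s),k)=-(q-r_k)s_{2^k}. \tag{5}$$
Then $-q\le J^*(q,s)\le0$, and no cost can be incurred from a state $(q,0)$.

Fix a stationary policy $\mu$ and $\delta>0$. Let $\Lambda$ be the set of $q\in Q$ for which some $s$ satisfies
$$J^*(q,s)=-q,\qquad J_\mu(q,s)>-\delta. \tag{6}$$
We claim that $\sup\Lambda=1$, so that (4) holds.

Let $v=\sup\Lambda$, with $v=0$ if $\Lambda$ is empty, and suppose that $v<1$. Choose rationals $a_j$ strictly decreasing to $v$, with $a_0<\min(1,v+\delta)$. If $\Lambda$ is nonempty, also choose states $(b_j,z^j)$ that satisfy (6) and have $b_j\to v$. Define $s^0,s^1,\ldots\in\Sigma$ as follows:

- If $r_k=a_{j+1}$, then $s^j_{2^k}=1$ and $T_ks^j=s^{j+1}$.
- If $\Lambda$ is nonempty and $r_k=b_j$, then $s^j_{2^k}=0$ and $T_ks^j=z^j$.
- All other digits of $s^j$ are zero.

The first two rules concern different $k$, since $b_j\le v<a_{j+1}$. The first rule expresses a digit of $s^j$ through a digit of $s^{j+1}$ with a smaller index. Induction on that index therefore defines all the $s^j$ simultaneously.

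The states $(a_j,s^j)$ form a chain, and $J^*(a_j,s^j)=-a_j$ for each $j$. If $\Lambda$ is empty, this cost is attained by following the chain forever. Otherwise, following it to $(a_i,s^i)$ and then moving to $(b_i,z^i)$ shows that $J^*(a_j,s^j)\le -a_j+a_i-b_i$, and we let $i\to\infty$.

Now start $\mu$ at $(a_0,s^0)$. If it follows the chain forever, its cost is $v-a_0>-\delta$. Otherwise it leaves the chain at some $(a_j,s^j)$, moving at zero cost to $(b_j,z^j)$ or to a state $(r,0)$. Then $J_\mu(a_j,s^j)>-\delta$. In both cases some $a_j$ belongs to $\Lambda$, although $a_j>v$. This proves the claim.

Under the embedding $(q,s)\mapsto(q,s_1,s_2/2,s_3/3,\dots)$, each control in (5) acts by a continuous affine map of $\ell^2$. So Proposition 1 fails for affine systems in Hilbert space. One can also identify $S$ with a subset of $\mathbb R$ and use the next state as the control, so that $f(x,u)=u$. Hence in (A) it is not enough that each $U(x)$ be countable.

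We now compare these results with earlier work; see [7] for a survey. The subject goes back to Dubins and Savage [5] and Blackwell [2]. Ornstein [11] proved the conclusion of Proposition 4 for countable state spaces. He also gave a stochastic counterexample with uncountably many states, and Blackwell and Ramakrishnan [3] gave a Borel one. The deterministic theorem in [1] allows $J^*$ to be unbounded or infinite, but retains countability.

On Borel spaces, Sudderth [16] and Frid [8] obtained stationary policies that are nearly optimal outside a small set of initial states. Dubins and Sudderth [6] and Schäl and Sudderth [14] treat all initial states when the transition laws are absolutely continuous with respect to a fixed probability measure. For a deterministic system this forces all successor states to lie in one countable set. Propositions 1 and 4 have no exceptional states and need no dominating measure. We know of no earlier proof of Proposition 1 even for linear systems, where uncountably many trajectories can merge in one step.

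Several ingredients are borrowed. The positive results use the countable-state theorems of [1] and [11], and Lemma 3 follows the pattern of [1, Lemma 4], where the layers are level bands of $J^*$. Our layers come from a generalized transcendence degree. Transcendence arguments are a familiar tool for partitioning $\mathbb R^n$, as in [15]. Counterexample 1 adapts Ornstein's idea of adjoining a state whose options lead to earlier bad states. Coding symbolic systems on Cantor sets is also standard, as in [10]. The additional step in Proposition 2 is to make the Cantor sets thinner as $q$ decreases. A smooth map can then discard infinitely many digits at every transition.

We do not decide whether the policy in Proposition 1 can be taken Borel when the data are Borel. Nor do we treat disturbances with continuous distributions.

## 2. PROOFS OF PROPOSITIONS 1–4

*Proof of Proposition 1.* We will divide $S$ into countable blocks so that, after a harmless restriction of the controls, a trajectory changes block at most $n$ times.

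Let $\Gamma_1,\Gamma_2,\dots$ list the definable graphs in (A), or the definable sets in (B). Let $\mathcal R_0$ be the ordered field of reals with an added predicate for each $\Gamma_i$. It is o-minimal and its language is countable. For $x\in\mathbb R^n$, call a set *$x$-definable* if it is definable in $\mathcal R_0$ with the coordinates of $x$ as the only parameters. Put
$$K(x)=\{a\in\mathbb R\mid \{a\}\text{ is $x$-definable}\}.$$
This is the definable closure of the coordinates of $x$. It contains the rationals.

**LEMMA 1.** (a) *The set $K(x)$ is countable and $x\in K(x)^n$. If $y\in K(x)^n$, then $K(y)\subset K(x)$.*

(b) *There is an integer $\rho(x)\in\{0,\dots,n\}$, depending only on $K(x)$, such that $\rho(y)<\rho(x)$ whenever $K(y)$ is a proper subset of $K(x)$.*

(c) *If $E\subset\mathbb R^d$ is $x$-definable, then $E\cap K(x)^d$ is dense in $E$.*

*Proof.* (a) There are only countably many formulas. A parameter from $K(x)$ can be eliminated by substituting its definition.

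(b) Definable closure in an o-minimal structure has the exchange property [12, Theorem 4.1]: if $a$ is definable from $A\cup\{b\}$ but not from $A$, then $b$ is definable from $A\cup\{a\}$. Consequently all maximal independent subsets of $K(x)$ have the same size $\rho(x)$. This size is at most $n$, because $n$ numbers generate $K(x)$. If $K(y)$ is a proper subset of $K(x)$, a maximal independent subset of $K(y)$ can be enlarged by any element of $K(x)\setminus K(y)$.

(c) After intersecting $E$ with a rational box, it suffices to find one point of $K(x)^d$ in a nonempty $E$. By o-minimality, the projection of $E$ on the first coordinate either contains a rational or is finite. In the second case its least element lies in $K(x)$. So the projection contains some $a\in K(x)$. The section of $E$ over $a$ is nonempty and $x$-definable, and we conclude by induction on $d$. Q.E.D.

**LEMMA 2.** *There are nonempty sets $U_0(x)\subset U(x)$ such that*
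$$K(f(x,u))\subset K(x)\qquad\text{for all }x\in S,\ u\in U_0(x), \tag{7}$$
*and replacing $U$ by $U_0$ does not change $J^*$.*

*Proof.* Under (A) take $U_0=U$. The singleton $\{f(x,u)\}$ is the section of some $\Gamma_i$ over $x$, so (7) follows from Lemma 1.

Under (B) take $U_0(x)=U(x)\cap K(x)^m$. This set is nonempty by Lemma 1(c), applied to a nonempty section of some $\Gamma_i$ over $x$. For $u\in U_0(x)$, the singleton $\{f(x,u)\}$ is the section of some $\Gamma_i$ over $(x,u)$. It is therefore $x$-definable, and (7) follows.

Let $J_N$ and $J_N^0$ be the optimal $N$-stage costs for $U$ and $U_0$. Clearly $J_N\le J^0_N$. We prove equality by induction, starting from $J_0=J_0^0=0$.

Let $c>J_N(x_0)$. Take an admissible sequence $(u_0,x_1,\dots,u_{N-1},x_N)$ with cost less than $c$, and choose indices $i_k$ such that
$$(x_k,u_k,x_{k+1})\in\Gamma_{i_k},\qquad 0\le k<N. \tag{8}$$
With $x_0$ and these indices fixed, the solutions of (8) form an $x_0$-definable set of admissible sequences. The cost is upper semicontinuous on this set. By Lemma 1(c), some solution with all coordinates in $K(x_0)$ has cost less than $c$. Its first control $u_0'$ lies in $U_0(x_0)$. Writing $x_1'=f(x_0,u_0')$, we obtain
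$$J_N^0(x_0)\le g(x_0,u_0')+J^0_{N-1}(x_1')=g(x_0,u_0')+J_{N-1}(x_1')<c.$$
Thus $J_N^0=J_N$.

Since $g\le0$, an infinite sum of costs is the infimum of its partial sums. Interchanging infima gives $J^*=\inf_NJ_N$, and the same formula holds for the restricted problem. Q.E.D.

Suppose now that $S$ is partitioned into blocks and that $\mu$ is a stationary policy. Let $T$ be the first time the $\mu$-trajectory from $x_0$ is outside the block of $x_0$. Define
$$H(x_0)=\sum_{k<T}g(x_k,\mu(x_k))+J^*(x_T),$$
omitting the last term if $T=\infty$.

**LEMMA 3.** *Suppose that every $\mu$-trajectory changes block at most $d$ times. Suppose also that $H\le J^*+\delta$ where $J^*$ is finite, and $H\le-1/\delta$ elsewhere. Then $J_\mu\le J^*+(d+1)\delta$ where $J^*$ is finite, and $J_\mu\le-1/\delta+d\delta$ elsewhere.*

*Proof.* We prove the two bounds at $x$ with $d$ replaced by the number $j$ of block changes on the trajectory from $x$, using induction on $j$. If $j=0$, then $J_\mu(x)=H(x)$.

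If $j\ge1$, let $y$ be the first state outside the block of $x$, and let $c\in[-\infty,0]$ be the cost of reaching it. Then
$$J_\mu(x)=c+J_\mu(y),\qquad H(x)=c+J^*(y),$$
and the trajectory from $y$ has $j-1$ changes. If $J^*(y)$ is finite, the induction hypothesis gives $J_\mu(x)\le H(x)+j\delta$, which yields the required bound. If $J^*(y)=-\infty$, then $J^*(x)=-\infty$ and $J_\mu(x)\le J_\mu(y)\le-1/\delta+(j-1)\delta$. Q.E.D.

To prove part (a), put two states in the same block when they have the same set $K(x)$. The block of $x$ is contained in $K(x)^n$, so it is countable. By (7) and Lemma 1(b), a trajectory that uses the controls $U_0$ changes block at most $n$ times.

For a block $X$, form an auxiliary problem with states $X\cup\{\Delta\}$, where $\Delta$ is absorbing and cost-free. The controls at $x\in X$ are those of $U_0(x)$. Transitions within $X$ keep their original cost. A control with $f(x,u)\notin X$ leads instead to $\Delta$, at cost $g(x,u)+J^*(f(x,u))$. Splitting admissible sequences at their first exit from $X$, and using Lemma 2, we see that the auxiliary optimal cost on $X$ is $J^*$.

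By [1, Proposition 2], every deterministic problem of our form with countably many states has a $\delta$-optimal stationary policy in the sense of (2), for each $\delta>0$. That result permits arbitrary control sets and the value $-\infty$ for $g$ and $J^*$. Choose such a policy for each block, and let $\mu$ agree with it there.

The auxiliary cost of $\mu$ is $H$, so Lemma 3 applies with $d=n$. For small enough $\delta$ we have $(n+1)\delta\le\varepsilon$ and $-1/\delta+n\delta\le-1/\varepsilon$. This proves (a).

For part (b) we use Frid's theorem [8]. It states that in a Borel problem with a fixed control set, nonpositive costs and bounded optimal cost, for each probability measure $p$ and each $\lambda<1$ there is a Borel stationary policy $\nu$ with $J_\nu\le\lambda J^*$ $p$-almost everywhere. For $\lambda$ close to $1$, the complement of
$$\Omega=\{x\mid J_\nu(x)\le J^*(x)+\delta\}$$
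is therefore $p$-null. If $y=f(x,\nu(x))$, then $J^*(x)\le g(x,\nu(x))+J^*(y)$, whence
$$J_\nu(y)-J^*(y)\le J_\nu(x)-J^*(x).$$
So $\nu$ never leaves $\Omega$.

Take as new blocks $\Omega$ and the nonempty sets $X\setminus\Omega$. Put $\mu=\nu$ on $\Omega$, and use the auxiliary problems on the remaining blocks, which are countable. Lemma 3 applies with $d=n+1$. For small $\delta$, the policy $\mu$ is $\varepsilon$-optimal at every state. Q.E.D.

*Proof of Proposition 2.* Put $N_k=k!\,M_k$. For $h\in C^\infty(\mathbb R)$ and $j=1,2,\dots$, let
$$\|h\|_j=\sup_{k\ge0,\ t\in\mathbb R}\frac{j^k|h^{(k)}(t)|}{N_k}.$$
These norms are nondecreasing in $j$. Let $\mathcal E\subset\mathcal C^M$ be the vector space on which they are all finite. It contains the constants and is closed under affine changes of the variable. It is closed under products, since Leibniz's rule and $N_iN_{k-i}\le N_k$ give $\|h_1h_2\|_j\le\|h_1\|_{2j}\|h_2\|_{2j}$. Termwise differentiation shows that
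$$\text{if }h_i\in\mathcal E\text{ for all }i\text{ and }\|h_i\|_i\le2^{-i}\text{ for all large }i,\text{ then }\sum_ih_i\in\mathcal E. \tag{9}$$

The failure of (3) enters only through the following standard construction of cutoff functions.

**LEMMA 4.** *For each $\eta\in(0,1]$ there are finite constants $c_j(\eta)$ with the following property. For every nonempty compact $E\subset\mathbb R$ there is $\varphi\in\mathcal E$ such that $0\le\varphi\le1$, $\varphi=1$ on $E$, $\varphi=0$ at distance at least $\eta$ from $E$, and $\|\varphi\|_j\le c_j(\eta)$ for all $j$.*

*Proof.* The numbers $\beta_k=N_{k-1}/N_k$, $k\ge1$, are nonincreasing. They are summable because (3) fails. Choose positive $d_k\to\infty$ with $\sum d_k\beta_k<\infty$, and put $\gamma_k=\min_{i\le k}d_i\beta_i$. Then $(\gamma_k)$ is nonincreasing and summable, and $\gamma_k/\beta_k\to\infty$. Put $a_k=\min(a_0,\gamma_k)$ for $k\ge1$, with $a_0>0$ so small that $a=\sum_{k\ge0}a_k<\eta/2$.

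For any positive, nonincreasing, summable sequence $(a_k)$, [9, Theorem 1.3.5] provides a smooth function $\zeta\ge0$, supported in $[0,a]$, with
$$\int\zeta=1,\qquad |\zeta^{(k)}|\le\frac{2^k}{a_0\cdots a_k}.$$
Since $\beta_1\cdots\beta_k=1/N_k$ and $\beta_k/a_k\to0$, we have $\zeta\in\mathcal E$. Let $\varphi$ be the convolution of $\zeta$ with the indicator of the closed $\eta/2$-neighborhood of $E$. It has the stated properties with $c_j(\eta)=\|\zeta\|_j$. Q.E.D.

The next lemma realizes the transitions (5) by functions in $\mathcal E$.

**LEMMA 5.** *There are maps $\theta_q:\Sigma\to[0,1]$, $q\in Q$, with the following property. Whenever $r_k<q$, there are $\Phi_{q,k},\psi_{q,k}\in\mathcal E$ with values in $[0,1]$ such that $\psi_{q,k}$ vanishes outside $[-1,2]$ and*
$$\Phi_{q,k}(\theta_q(s))=\theta_{r_k}(T_ks),\qquad\psi_{q,k}(\theta_q(s))=s_{2^k}\qquad\text{for all }s\in\Sigma. \tag{10}$$

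*Proof.* Let $\tau_1=1/2$. Choose $\tau_2,\tau_3,\ldots>0$ recursively so that
$$\tau_l\le\tau_{l-1}/3,\qquad \tau_l\,c_l(\tau_i/2)\le2^{-l}\quad\text{for all }i<l. \tag{11}$$
The integers $e_q(m)=\lfloor m^{1/q}\rfloor$ increase strictly with $m$, and $e_q(m)\ge m$. Define
$$\theta_q(s)=\sum_{m\ge1}s_m\tau_{e_q(m)}.$$

Suppose $s_m\ne s'_m$, and let $m'\le m$ be the first index at which $s$ and $s'$ differ. The first inequality in (11) gives
$$|\theta_q(s)-\theta_q(s')|\ge\tau_{e_q(m')}/2\ge\tau_{e_q(m)}/2.$$
Apply Lemma 4 to the compact set $\{\theta_q(s)\mid s_m=1\}$, with $\eta=\tau_{e_q(m)}/2$. The resulting function $\varphi_{q,m}$ vanishes outside $[-1,2]$ and satisfies $\varphi_{q,m}(\theta_q(s))=s_m$ for all $s$.

Writing $r=r_k$, put
$$\psi_{q,k}=\varphi_{q,2^k},\qquad \Phi_{q,k}=\sum_{i\ge1}\tau_{e_r(i)}\,\varphi_{q,\,2^k(2i+1)}.$$
These functions take values in $[0,1]$ and satisfy (10). It remains to show that $\Phi_{q,k}\in\mathcal E$. Since $1/r>1/q$, for all large $i$ we have
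$$l:=e_r(i)>e_q(2^k(2i+1)).$$
By (11), the $i$th term $h_i$ of the series then satisfies $\|h_i\|_i\le\|h_i\|_l\le2^{-l}\le2^{-i}$. Now apply (9). Q.E.D.

In the next lemma, $\hat J^*$ and $\hat J_{\hat\mu}$ denote the cost functions of Counterexample 1.

**LEMMA 6.** *Consider a problem with $U(x)=\{0,1\}$ and $J^*\ge-1$, containing states $x(q,s)$, $(q,s)\in Q\times\Sigma$, with the following properties.*

(a) *For each $k$ with $r_k<q$ there is a designated finite nonempty control sequence, called move $k$, that leads from $x(q,s)$ to $x(r_k,T_ks)$ at cost $-(q-r_k)s_{2^k}$.*

(b) *An infinite control sequence from $x(q,s)$ that does not begin with a move has total cost at least $-(q-r_k)s_{2^k}$ for some $k$ with $r_k<q$.*

*Then* (4) *holds.*

*Proof.* Concatenating moves gives $J^*(x(q,s))\le\hat J^*(q,s)$.

Given a stationary policy $\mu$, let $\hat\mu(q,s)$ be the index of a move with which $\mu$ begins at $x(q,s)$. If there is none, let it be an index supplied by (b). The moves of $\mu$ reproduce the transitions and costs of $\hat\mu$, either forever or until $\mu$ fails to complete a move. In the latter case the entire remaining cost of $\mu$ is at least the next stage cost of $\hat\mu$. As all costs are nonpositive,
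$$J_\mu(x(q,s))\ge\hat J_{\hat\mu}(q,s).$$
By Counterexample 1, the supremum in (4) is at least $1$. It is at most $1$ because $J^*\ge-1$. Q.E.D.

Both parts of the proposition use the same building blocks. By Lemma 4, choose $\chi\in\mathcal E$ with $0\le\chi\le1$, $\chi=1$ on $[-1,2]$, and $\chi=0$ outside $(-2,3)$. Choose increasing affine maps $\lambda_q$, $q\in Q$, such that the intervals $\lambda_q([-2,3])$ are pairwise disjoint and lie in $I=[2/5,3/5]$. Put
$$y(q,s)=\lambda_q(\theta_q(s)).$$

List the pairs $(q,k)$ with $r_k<q$ as $(q_j,k_j)$, $j=0,1,\dots$, without repetition, and write $q_j'=r_{k_j}$. With $t=\lambda_{q_j}^{-1}(y)$, define
$$\chi_j(y)=\chi(t),\qquad \psi_j(y)=\psi_{q_j,k_j}(t),\qquad F_j(y)=\chi(t)\,\lambda_{q_j'}(\Phi_{q_j,k_j}(t)).$$
These functions belong to $\mathcal E$, take values in $[0,1]$, and vanish outside $\lambda_{q_j}([-2,3])$. Also $\psi_j\le\chi_j$. At the point $y(q,s)$, equation (10) gives
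$$(\chi_j,\psi_j,F_j)=\begin{cases}\big(1,\ s_{2^{k_j}},\ y(q_j',T_{k_j}s)\big)&\text{if }q=q_j,\\ (0,0,0)&\text{if }q\ne q_j.\end{cases} \tag{12}$$

*Case 1 (the real line).* Define
$$F(x)=\sum_{j\ge0}F_j(x-j),\qquad G(x)=\sum_{j\ge0}(q_j-q_j')\,\psi_j(x-j).$$
The sums are locally finite, so $F,G\in\mathcal C^M$. Let
$$f(x,0)=x+1,\quad g(x,0)=0,\qquad f(x,1)=F(x),\quad g(x,1)=-G(x).$$

To bound $J^*$, put $W(x)=q$ if $x\in\mathbb Z+\lambda_q([-1,2])$, put $W(x)=0$ if $x\in\mathbb Z$, and put $W(x)=1$ otherwise. Clearly $W(x+1)=W(x)$. We also have
$$G(x)+W(F(x))\le W(x).$$
Indeed, if $W(x)=1$ then $G(x)=0$. If $x\in j+\lambda_{q_j}([-1,2])$ for some $j\ge0$, then $W(x)=q_j$, $W(F(x))=q_j'$ and $G(x)\le q_j-q'_j$. In all remaining cases $F(x)=G(x)=0$. Summing along a trajectory gives $J^*\ge-W\ge-1$.

Take $x(q,s)=y(q,s)$. Suppose control $0$ is applied $j$ times and control $1$ is then applied once. If $q_j=q$, this is move $k_j$, by (12). If $q_j\ne q$, it leads at zero cost to the state $0$, from which no cost can be incurred. Applying control $0$ forever also costs nothing. Lemma 6 now proves part (a).

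*Case 2 (a compact polytope).* We replace the translates of $I$ by intervals accumulating at a point. To retain smoothness there, the next state is first written at a very small scale and then magnified, and the cost is collected in small installments. Let
$$S=\{(\xi,b,\ell,z)\in[0,1]^4\mid z\le\ell\}.$$

Choose $\omega,\kappa\in\mathcal E$ with values in $[0,1]$ such that
$$\omega=1\text{ on }[0,\tfrac3{10}],\quad \omega=0\text{ on }[\tfrac25,1],\qquad \kappa=1\text{ on }[0,\tfrac3{20}],\quad\kappa=0\text{ on }[\tfrac15,1].$$
Put
$$h(\xi)=2\xi\,\omega(\xi)+\tfrac12(1+\xi)(1-\omega(\xi)).$$
This function maps $[0,1]$ into itself. Its $j$th iterate on $I$ is $y\mapsto1-2^{-j}(1-y)$, with affine inverse $\sigma_j(\xi)=1-2^j(1-\xi)$. The intervals $h^j(I)$, $j\ge0$, are pairwise disjoint.

For integers $n_j\ge1$, put $\ell_j=1-(q_j'/q_j)^{1/n_j}$ and
$$\tilde F=\sum_j2^{-n_j}F_j\circ\sigma_j,\qquad L=\sum_j\ell_j\,\chi_j\circ\sigma_j,\qquad Z=\sum_j\ell_j\,\psi_j\circ\sigma_j.$$
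For fixed $j$, both $2^{-n_j}$ and $\ell_j$ tend to zero as $n_j\to\infty$. By (9), we can choose the $n_j$ so large that $\tilde F,L,Z\in\mathcal E$. The terms of each sum have disjoint supports. Hence $0\le\tilde F\le1$ and $0\le Z\le L\le1$, and all three functions vanish on $[0,3/10]$.

For $x=(\xi,b,\ell,z)$ define
$$\begin{aligned}f(x,0)&=\big(h(\xi),\ b(1-\ell),\ \kappa(\xi)\ell,\ \kappa(\xi)z\big),& g(x,0)&=-bz,\\ f(x,1)&=\big(\tilde F(\xi),\ b,\ L(\xi),\ Z(\xi)\big),& g(x,1)&=0.\end{aligned}$$
These formulas define maps of class $\mathcal C^M$ on $\mathbb R^4$, and both controls preserve $S$. At each stage $-g$ is at most the decrease in $b$. Therefore $J^*(x)\ge-b\ge-1$.

Take $x(q,s)=(y(q,s),q,0,0)$. Applying control $0$ forever costs nothing. Suppose instead that control $0$ is applied $j$ times and is followed by control $1$. If $q_j\ne q$, the state becomes $(0,q,0,0)$ at zero cost. Every state $(0,b,0,0)$ is absorbing and cost-free. If $q_j=q$, then by (12) the state becomes, at zero cost,
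$$\big(2^{-n_j}y',\ q,\ \ell_j,\ \ell_js_{2^{k_j}}\big),\qquad y'=y(q_j',T_{k_j}s)\in I.$$

Now apply control $0$ another $n_j$ times. Each application doubles $\xi$. All but the last are made at points $\xi\le y'/4\le3/20$ and preserve $\ell$ and $z$. The last is made at $\xi=y'/2\in[1/5,3/10]$ and resets both to zero. Meanwhile $b$ decreases from $q$ to $q(1-\ell_j)^{n_j}=q_j'$. The state reached is $x(q_j',T_{k_j}s)$, and the total cost is $-(q-q_j')s_{2^{k_j}}$. The whole sequence of $j+1+n_j$ controls is thus move $k_j$.

If control $1$ is used during the last $n_j$ stages, the system goes to a state $(0,b,0,0)$, and only part of that cost is collected. So both hypotheses of Lemma 6 hold, and part (b) follows. Q.E.D.

*Proof of Proposition 3.* If (i) fails, then (ii) fails by Proposition 2(a).

Assume (i), and consider a problem as in (ii). Let $C_0$ be a countable dense subset of $C$. For fixed $x_0$ and $N$, the $N$-stage cost is an upper semicontinuous function of $(u_0,\dots,u_{N-1})\in C^N$. Its infimum over $C_0^N$ therefore equals its infimum over $C^N$. Since $J^*=\inf_NJ_N$, restricting the controls to $C_0$ does not change $J^*$.

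The restrictions of the maps $f(\cdot,u)$ to the cubes $[-j,j]^n$ are all definable in the o-minimal structure of [13]. The restricted problem thus satisfies (A), and Proposition 1(a) applies. Q.E.D.

*Proof of Proposition 4.* We may assume that each $w\in D$ has probability $p_w>0$. Let $\Gamma_1,\Gamma_2,\dots$ list the definable sets supplied by (A) or (B) for all $w\in D$. Define $K$, $\rho$, $U_0$ and the blocks as in the proof of Proposition 1. As in Lemma 2, the sets $U_0(x)$ are nonempty and
$$K(f(x,u,w))\subset K(x)\qquad\text{for all }u\in U_0(x),\ w\in D.$$

We first check that restriction to $U_0$ does not change $J^*$. Only (B) needs an argument. For a finite nonempty $D'\subset D$, let $J_{N,D'}(x_0)$ be the infimum over control rules of
$$\sum_{k<N}\alpha^k\sum_{w_0,\dots,w_{k-1}\in D'}p_{w_0}\cdots p_{w_{k-1}}\,g(x_k,u_k). \tag{13}$$
Let $J^0_{N,D'}$ be the corresponding infimum for $U_0$.

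The expression (13) involves a finite tree of states and controls. Given an admissible tree with cost less than $c$, impose on each edge a condition (8) that it satisfies, using a set $\Gamma_i$ associated with the disturbance on that edge. This gives an $x_0$-definable set of admissible trees on which (13) is upper semicontinuous. By Lemma 1(c), some $u\in U_0(x_0)$ satisfies
$$g(x_0,u)+\alpha\sum_{w\in D'}p_wJ_{N-1,D'}(f(x_0,u,w))<c.$$
Induction on $N$ gives $J^0_{N,D'}=J_{N,D'}$. By monotone convergence and interchange of infima, $J^*=\inf_{N,D'}J_{N,D'}$, and likewise for $U_0$. So $J^*$ is unchanged.

For a block $X$, form an undiscounted auxiliary problem on $X\cup\{\Delta\}$, with $\Delta$ absorbing and cost-free. Under $u\in U_0(x)$, each $w$ with $f(x,u,w)\in X$ contributes probability $\alpha p_w$ of moving to that state. The remaining probability goes to $\Delta$. The stage cost is
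$$g(x,u)+\alpha\sum_{w:\ f(x,u,w)\notin X}p_wJ^*(f(x,u,w)).$$
In terms of the original system, the auxiliary cost of a control rule is
$$H(x_0)=E\Big[\sum_{k<T}\alpha^kg(x_k,u_k)+1_{\{T<\infty\}}\alpha^TJ^*(x_T)\Big],$$
where $T$ is the first exit time from $X$. This is at most the original cost of the rule. It is also at least $J^*(x_0)$, because after each exit history the rule can be continued with a cost arbitrarily close to $J^*(x_T)$. Hence the auxiliary optimal cost on $X$ is $J^*$.

Ornstein's theorem [11, Theorem C] (see also [17]) applies to problems with countably many states, nonpositive costs and finite optimal cost. For each $\delta\in(0,1)$ it provides a stationary policy whose cost is at most $1-\delta$ times the optimal cost at every state. Choose such a policy on each block, and combine them into $\mu$. Then $H\le(1-\delta)J^*$ on $S$.

We show by induction on $j=\rho(x_0)$ that
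$$J_\mu(x_0)\le(1-\delta)^{j+1}J^*(x_0).$$
If $j=0$, no exit is possible and $J_\mu(x_0)=H(x_0)$. Otherwise every exit state has smaller $\rho$, so $J_\mu(x_T)\le(1-\delta)^jJ^*(x_T)$. Since $g\le0$,
$$J_\mu(x_0)=E\Big[\sum_{k<T}\alpha^kg(x_k,u_k)+1_{\{T<\infty\}}\alpha^TJ_\mu(x_T)\Big]\le(1-\delta)^jH(x_0)\le(1-\delta)^{j+1}J^*(x_0).$$
It remains to choose $\delta$ with $(1-\delta)^{n+1}\ge1-\varepsilon$. Q.E.D.
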